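\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\qedb}{\hfill\ensuremath{\square}}
\newcommand{\algname}[1]{{\sf #1}\xspace}
\newcommand{\lama}{\algname{LAMA}}
\newcommand{\settle}{\textsc{Settle}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\hx}{\widehat x}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\lama: Near-Optimal Rounds and Bits for Distributed\\ Convex Optimization without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

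\begin{document}
\maketitle

\begin{abstract}
Independent random compression lets $n$ machines minimize the average of their smooth convex losses with much less communication than accelerated gradient descent, and in the same order of rounds. For deterministic techniques, such as greedy sparsification, rounding and lazy aggregation, no worst-case saving that grows with $n$ was known. We determine what deterministic methods can achieve, up to logarithmic factors. Let $K=LR^2/\epsilon$, where $L$ is the smoothness constant, $R$ bounds the distance to a minimizer, and $\epsilon$ is the target error. We show that in high dimension $d$, a deterministic first-order protocol with $T\gtrsim\sqrt K$ rounds can and must send
$$\widetilde\Theta\Big(d\Big(n+\sqrt{nK}+\frac{nK}{T}\Big)\Big)$$
bits. The upper bound is attained by \lama, a lazy accelerated method whose shifts and use of Bregman divergences resemble those of \algname{CANITA}~\citep{canita}. The lower bound holds for arbitrary encoders and needs no linear span assumption. Thus the full $\sqrt n$ saving of random compression is available without randomness. However, a deterministic method that saves a factor $s$ in bits must lose a factor $s$ in rounds, so compression at no cost in rounds requires randomness.
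\end{abstract}

\section{Introduction}\label{sec:intro}

When training data is spread over many devices, the cost of learning is often dominated by what the devices upload to a server. The underlying optimization problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where only machine $i$ has access to the convex, $L$-smooth function $f_i$. We start from the origin, and $x^*$ denotes a minimizer with $\n{x^*}\le R$.

\begin{definition}
A point $\hx\in\R^d$ is an $\epsilon$-solution of \eqref{eq:prob} if $f(\hx)-f(x^*)\le\epsilon$.
\end{definition}

Throughout, $K:=LR^2/\epsilon$. Accelerated gradient descent (\algname{AGD})~\citep{nesterov} finds an $\epsilon$-solution in $O(\sqrt K)$ rounds, during which the machines upload $O(n\sqrt K)$ vectors. A compressed method saves communication only if it improves on this total.

\subsection{Methods with randomized compression}

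The errors of independent unbiased compressors~\citep{qsgd} partly cancel when the server averages the messages. \algname{DIANA}~\citep{diana} reduces these errors further by compressing the difference between a gradient and a learned shift. \algname{ADIANA}~\citep{adiana} and \algname{CANITA}~\citep{canita} combine shifts with acceleration. In particular, \citet{canita} showed that for convex problems and small $\epsilon$, messages can be shortened by a factor $n^{1/3}$ while the number of rounds stays $O(\sqrt K)$. \citet{hhy} improved this factor to $\sqrt n$. They also showed that unbiasedness without independence guarantees no saving.

\subsection{Methods with deterministic compression}

Many popular techniques use no randomness. Examples are sign compression and Top-$k$ sparsification with error feedback~\citep{seide,ef21}, and lazy aggregation, in which a machine stays silent until its gradient has changed enough~\citep{lag,3pc}. Their proven savings need extra structure, such as very uneven smoothness constants~\citep{lag} or rare features~\citep{rare}. Accelerated methods for contractive compressors~\citep{neolithic} match the total communication of \algname{AGD} up to logarithms, but do not improve on it. Sharp results for deterministic quantization are available for one machine~\citep{lkh}.

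Existing lower bounds do not explain this situation. Those of \citep{neolithic,hhy} concern linear span methods that must use an adversarially chosen random compressor. The bit lower bounds of \citep{tl,ka} allow arbitrary encoders, but depend only logarithmically on $1/\epsilon$. Deterministic finite-sum methods need $\Omega(n\sqrt K)$ oracle calls~\citep{ws}, but an oracle call need not result in a message.

\subsection{Can compression and acceleration be combined without randomness?}

\begin{quote}\emph{Can a deterministic method communicate less than \algname{AGD}, by a factor that grows with $n$, on every smooth convex problem? If so, can it keep the accelerated number of rounds, as \algname{CANITA} does?}\end{quote}

To our knowledge both questions were open. We answer the first positively and the second negatively, and we find the whole trade-off between the two resources.

\begin{table}[t]
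\centering\small
\caption{Cost of an $\epsilon$-solution of \eqref{eq:prob}, with $K=LR^2/\epsilon$. We omit constants and logarithms, count a floating point number as one word, and take $K\ge n^3$ so that lower order terms disappear.}\label{tab}
\vspace{1mm}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Result & \bf Rounds & \bf Total communication & \bf Deterministic\\ \hline
\algname{CANITA}~\citep{canita} & $\sqrt K$ & $dn^{2/3}\sqrt K$ & no\\ \hline
\algname{ADIANA}, as analyzed in \citep{hhy} & $\sqrt K$ & $d\sqrt{nK}$ & no\\ \hline
\algname{AGD}~\citep{nesterov} & $\sqrt K$ & $dn\sqrt K$ & yes\\ \hline
\algname{NEOLITHIC} with Top-$k$~\citep{neolithic} & $(d/k)\sqrt K$ & $dn\sqrt K$ & yes\\ \hline
\lama, any $1\le s\le\sqrt n$ (Theorem~\ref{thm:detail}) & $s\sqrt K$ & $dn\sqrt K/s$ & yes\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $s\sqrt K$ & $dn\sqrt K/\min\{s,\sqrt n\}$ & yes\\ \hline
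\end{tabular}
\end{table}

\section{Summary of Contributions}

We propose a lazy accelerated method with anchors, called \lama (Algorithm~\ref{alg:lama}), and prove a lower bound that nearly matches it for every budget of rounds. Table~\ref{tab} compares the results.

\subsection{A $\sqrt n$ saving without randomness}

\lama allows at most $b$ machines to upload a vector in each round after initialization. With $m=n/b$, it finds an $\epsilon$-solution using
$$O\big(\sqrt{mK}+m\log(2m)\big)\ \text{rounds}\qquad\text{and}\qquad O\big(n\sqrt{K/m}+n\log(2m)\big)\ \text{uploads},$$
and an upload takes $O(d\log K)$ bits on average. For $b=1$ there are $O(\sqrt{nK}+n\log(2n))$ uploads, compared with $O(n\sqrt K)$ for \algname{AGD}. The local functions need not be similar or sparse.

For example, take $n=10^4$ and $K=10^8$, and ignore constants. \algname{AGD} uses $10^4$ rounds and $10^8$ uploads. \lama uses $10^5$ rounds and $10^7$ uploads with $b=100$, and $10^6$ of each with $b=1$.

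\subsection{Compression for free requires randomness}

In high dimension, every deterministic first-order protocol with $T$ rounds and $B$ bits satisfies
$$T\cdot B=\Omega(ndK)\qquad\text{and}\qquad B=\Omega\big(d(n+\sqrt{nK})\big).$$
The randomized method of \citep{hhy} beats the first bound by a factor of about $\sqrt n$. In particular, if every machine sends at most $\delta d$ bits per round, then a deterministic protocol needs $\Omega(\sqrt{K/\delta})$ rounds, however many machines there are. Our upper and lower bounds differ by a factor $\log K$, and by $\log^2K$ in the additive term $nd$.

\subsection{Proof techniques}

The key step in the analysis of \algname{CANITA} bounds squared differences of local gradients by Bregman divergences, which the accelerated potential can absorb. There this step controls a variance. We use the same standard inequality to count messages. Each upload raises a lower model of the objective in proportion to a Bregman divergence, and the accelerated potential limits the total rise.

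For the lower bound, we show that machines which have each sent only a small fraction of $d$ bits can still be given private vectors correlated with a common direction that nobody else has queried. An adversary can therefore make all the long messages of one round useless, at the price of adding just one direction to the solution.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm and inner product. The symbols $O$ and $\Omega$ hide absolute constants only.

\subsection{Assumptions about the functions}

\begin{assumption}\label{asp}
Every $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient. The average $f$ has a minimizer $x^*$ with $\n{x^*}\le R$. Moreover, $\n{\nabla f_i(0)}\le G$ for all $i$, where $G\ge LR$.
\end{assumption}

The bound $G$ affects only the length of the first message, through a logarithm. We use the standard inequality \citep[Theorem~2.1.5]{nesterov}
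\begin{equation}\label{eq:breg}
\ns{\nabla f_i(z)-\nabla f_i(v)}\le2L\big(f_i(z)-f_i(v)-\inner{\nabla f_i(v)}{z-v}\big),\qquad z,v\in\R^d,
\end{equation}
which also underlies Lemma~4 of \citep{canita}.

\subsection{Assumptions about the communication}

\begin{definition}[Deterministic protocol]\label{def:protocol}
All parties know $n,d,L,R,G,\epsilon$. In each round, every machine $i$ sees all messages of earlier rounds, evaluates $(f_i,\nabla f_i)$ at adaptively chosen points, and sends a binary string, possibly empty, to the server. The output is a function of the messages. All these choices are made by arbitrary deterministic maps.

A $(T,B,Q)$-protocol returns an $\epsilon$-solution on every instance satisfying Assumption~\ref{asp}, using at most $T$ rounds, $B$ bits in total, and $Q$ evaluations per machine.
\end{definition}

As in \citep{canita,hhy}, only uploads are charged. The server has no data, so anything it could broadcast is a function of the earlier messages.

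Our method works with any deterministic compressor $\cC$ that is \emph{$\sigma$-accurate}, meaning that $\n{\cC(u)-u}\le\sigma$ for all $u\in\R^d$.

\paragraph{Example 1 (Greedy sparsification).} Keep the $k$ entries of $u$ of largest magnitude, with the smallest $k$ that gives error at most $\sigma$.

\paragraph{Example 2 (Rounding).} Round each entry of $u$ to the nearest multiple of $\sigma/\sqrt d$. An integer $j$ has a self-delimiting code of length $O(\log(2+|j|))$. By concavity of the logarithm and $\|u\|_1\le\sqrt d\n u$, the message has $O(d\log(2+\n u/\sigma))$ bits. Our bit counts refer to this compressor.

\section{The \lama Algorithm}

We first describe the method and then relate it to earlier ones.

\begin{algorithm}[t]
\caption{Lazy accelerated method with anchors (\lama)}\label{alg:lama}
\begin{algorithmic}[1]
\REQUIRE integers $b,N,J$, stepsize $\eta$, weights $\{\theta_t\}$, thresholds $\{\tau_t\}$, $\sigma$-accurate compressor $\cC$
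\STATE Each machine sets $v_i=0$ and uploads $h_i=\cC(\nabla f_i(0))$
\STATE The server sets $x^0=w^0=0$ and $h=\frac1n\sum_ih_i$
\STATE Call \settle$(0,2^j\tau_0)$ for $j=J,J-1,\dots,1$ \hfill $\bullet$ Warm-up
\FOR{$t=0,1,\dots,N-1$}
\STATE $y^t=\theta_tx^t+(1-\theta_t)w^t$
\STATE Call \settle$(y^t,\tau_t)$ and let $h^t$ be the resulting value of $h$
\STATE $x^{t+1}=x^t-\frac\eta{\theta_t}h^t$
\STATE $w^{t+1}=\theta_tx^{t+1}+(1-\theta_t)w^t$ \hfill $\bullet$ Equals $y^t-\eta h^t$
\ENDFOR
\STATE Output $w^N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\settle$(y,\tau)$}\label{alg:settle}
\begin{algorithmic}[1]
\LOOP
\STATE The server broadcasts $z=y-\eta h$
\STATE Each machine computes $\delta_i=f_i(z)-f_i(v_i)-\inner{\nabla f_i(v_i)}{z-v_i}$ and reports $q_i=\lfloor\delta_i/\tau\rfloor$ in unary
\STATE {\bf if} $\sum_iq_i<n$ {\bf then return}
\STATE Let $S$ consist of the $b$ machines with the largest $q_i$ (ties broken by index), omitting those with $q_i=0$
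\STATE Each $i\in S$ uploads $c_i=\cC(\nabla f_i(z)-h_i)$ and sets $h_i\leftarrow h_i+c_i$ and $v_i\leftarrow z$
\STATE The server sets $h\leftarrow h+\frac1n\sum_{i\in S}c_i$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{\lama: description of the method}

Machine $i$ stores an anchor $v_i$, which is the point of its last upload, and a shift $h_i$ within distance $\sigma$ of $\nabla f_i(v_i)$. The server takes accelerated steps along the average shift $h$.

Before accepting a step, the server calls \settle (Algorithm~\ref{alg:settle}) and proposes the new point $z$. Each machine reports how far $f_i(z)$ lies above the tangent plane at its anchor. If these gaps are small on average, the step is accepted. Otherwise, up to $b$ machines with the largest gaps refresh their shifts, and the server revises its proposal. We call one execution of the loop a \emph{pass}. A pass takes at most two rounds.

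\subsection{\lama vs existing methods}

\begin{itemize}
\item The compressed shift updates and the interpolation steps resemble those of \algname{CANITA}~\citep{canita}, which inherits them from \algname{DIANA}~\citep{diana} and \algname{ANITA}~\citep{anita}. \lama has no unbiased estimator. Its anchors are private, and they move when a Bregman divergence is large instead of after a coin flip. Its stepsize is of order $m/L$.
\item \algname{LAG}~\citep{lag} and \algname{CLAG}~\citep{3pc} also reuse old gradients, but they let every triggered machine upload. Identical machines then always send identical messages. The cap $b$ prevents this.
\item Averaging one tangent plane per function is the idea of \algname{MISO} and \algname{Finito}~\citep{miso,finito}. The loop in \settle is a dual ascent with selection by local gaps, as in \citep{duenner}, and the outer loop is an inexact accelerated proximal point method~\citep{gueler,asdca,catalyst}. The usual analysis of such combinations loses a logarithm in each subproblem. We avoid this loss by counting the work of all subproblems together (Lemma~\ref{lem:total}).
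\item All machines evaluate their function in every pass. Hence the saving in communication is consistent with the oracle lower bound of \citep{ws}.
\end{itemize}

\section{Convergence Results for the \lama Algorithm}

Define
\begin{equation}\label{eq:FDW}
F^t:=f(w^t)-f(x^*),\qquad D^t:=\frac12\ns{x^t-x^*},\qquad W:=\sum_{\text{passes}}\ \sum_{i\in S}q_i,
\end{equation}
where $S=\emptyset$ in a pass that returns. We call $W$ the \emph{work}. It controls the numbers of rounds, uploads and bits.

\subsection{Generic convergence result}\label{sec:generic}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold. For integers $b\in[n]$ and $N\ge1$, put $m=n/b$ and
\begin{equation}\label{eq:param}
\eta=\frac m{4L},\quad\theta_t=\frac2{t+2},\quad\tau_t=\frac{\theta_t^2R^2}{8\eta N},\quad\sigma=\frac R{8\eta\sqrt m\,N^2},\quad J=\lceil\log_2(m^2N)\rceil.
\end{equation}
Then, with any $\sigma$-accurate compressor, \lama terminates and satisfies
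$$F^N\le\frac{16LR^2}{m(N+1)^2},\qquad W\le112\,nN+12\,n(J+1).$$
\end{theorem}

The proof is in Appendix~\ref{app:main}. On average an iteration costs $O(n)$ uploads, as in \algname{AGD}, but its stepsize is of order $m$ times larger.

\subsection{Detailed convergence result}\label{sec:detail}

Choosing $N$ and $b$ gives the following bounds, proved in Appendix~\ref{app:detail}.

\begin{theorem}\label{thm:detail}
Let Assumption~\ref{asp} hold, let $K\ge16$, and put $B_0=nd\log(G/(LR))$. Run \lama with the parameters \eqref{eq:param}, $N=\lceil4\sqrt{K/m}\rceil$, and the rounding compressor.
\begin{enumerate}
\item[(a)] If $m\le K$, then \lama returns an $\epsilon$-solution in $O(\sqrt{mK}+m\log(2m))$ rounds. With $U=n\sqrt{K/m}+n\log(2m)$, it makes $O(U)$ uploads and sends $O(U(d\log K+m)+B_0)$ bits, reports included.
\item[(b)] There is an absolute constant $C_1$ such that, for $d\ge\min\{n,K\}$ and every $T\ge C_1\sqrt K$, a suitable $b$ makes \lama a $(T,B,T)$-protocol with
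$$B=O\Big(d\log K\Big(n\log K+\sqrt{nK}+\frac{nK}T\Big)+B_0\Big).$$
\end{enumerate}
\end{theorem}

The term $B_0$ is absorbed whenever $G/(LR)$ is at most polynomial in $K$.

\section{Lower Bound for Deterministic Protocols}\label{sec:lower}

Each of the three main terms in Theorem~\ref{thm:detail}(b) is necessary, and so is the restriction on $T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $K>200$, $T\ge1$ and $d\ge C_0\,n(Q+T)K^2$. Then every $(T,B,Q)$-protocol satisfies
$$T\ge c_0\sqrt K\qquad\text{and}\qquad B\ge c_0\,d\Big(n+\sqrt{nK}+\frac{nK}T\Big).$$
This holds even if $G=LR$ and all $f_i$ are quadratic.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses a resisting oracle~\citep{ny} and a chain whose links alternate between two teams of machines, as in \citep{as}. To pass a link, half of a team must send $\Omega(d)$ bits each. So the protocol passes $P=O(B/(nd))$ links, which leaves an error of order $1/P$ when $L$ is constant.

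Machines that send many bits too early are attached to a dead end of the chain. All machines that do so in the same round share one dead end. The solution therefore has squared norm $R^2=O(T)$, and $\epsilon/(LR^2)=\Omega(1/(PT))$ follows.

\section{Conclusion}

We determined, up to logarithmic factors, the rounds and bits that deterministic first-order protocols need for smooth convex optimization in high dimension. Randomness is unnecessary for minimizing the total communication, but it is necessary for reducing communication at the accelerated number of rounds. Our results are theoretical, and we have not optimized constants or run experiments. It remains open to close the logarithmic gap, to weaken the dimension requirement in Theorem~\ref{thm:lower}, and to extend that theorem to machines that know a full description of their functions.

\appendix

\section{Missing Proof for Theorem~\ref{thm:main} in Section~\ref{sec:generic}}\label{app:main}

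We state four lemmas and derive the theorem from them. Their proofs are in Appendix~\ref{app:lemmas}. All four assume the hypotheses of Theorem~\ref{thm:main}.

\subsection{Four lemmas}

The current anchors define the affine \emph{model}
$$\ell(x):=\frac1n\sum_{i=1}^n\big(f_i(v_i)+\inner{\nabla f_i(v_i)}{x-v_i}\big),\qquad g:=\nabla\ell.$$
Convexity gives $\ell\le f$. Every upload leaves $\n{h_i-\nabla f_i(v_i)}\le\sigma$, so $\n{h-g}\le\sigma$ at all times. For a center $y$, let
\begin{equation}\label{eq:Phi}
\Phi_y(\ell):=\min_x\Big\{\ell(x)+\frac1{2\eta}\ns{x-y}\Big\}=\ell(y)-\frac\eta2\ns g.
\end{equation}
Let $\Phi_y^*$ be the same minimum with $f$ in place of $\ell$, so that $\Phi_y(\ell)\le\Phi_y^*$.

Put $E:=R^2/\eta$ and $A_t:=\theta_t^{-2}$. Since $\theta_{N-1}\ge1/N$, the choice \eqref{eq:param} gives
\begin{equation}\label{eq:facts}
A_t\tau_t=\frac E{8N},\qquad32L\eta^2\sigma^2=8m\eta\sigma^2=\frac E{8N^4}\le\tau
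\end{equation}
for every threshold $\tau$ used by the algorithm.

The first lemma shows that uploads raise the value of the model.

\begin{lemma}\label{lem:pass}
A pass of \settle$(y,\tau)$ increases $\Phi_y(\ell)$ by at least $\frac\tau{2n}\sum_{i\in S}q_i$. Every call terminates.
\end{lemma}

The second describes the state at the end of a call.

\begin{lemma}\label{lem:exit}
When \settle$(y,\tau)$ returns, the point $z=y-\eta h$ satisfies $f(z)\le\ell(z)+2\tau$. Moreover, $\Phi_y^*-\Phi_y(\ell)\le3\tau$.
\end{lemma}

This accuracy is enough for acceleration.

\begin{lemma}\label{lem:energy}
For $0\le t<N$, we have $A_tF^{t+1}+\frac1\eta D^{t+1}+\frac\eta2\sum_{j=0}^tA_j\ns{h^j}\le E$.
\end{lemma}

Finally, the same potential bounds the total rise of the model. Let $\ell^t$ be the model at the end of iteration $t$, and let $g^t$ be its gradient.

\begin{lemma}\label{lem:total}
The increments $\Delta_t:=\Phi_{y^t}(\ell^t)-\Phi_{y^t}(\ell^{t-1})$ satisfy $\sum_{t=1}^{N-1}A_t\Delta_t\le7E$.
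\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:energy} gives $F^N\le4E/(N+1)^2$. This is the first claim, because $E=4LR^2/m$.

By Lemmas~\ref{lem:pass} and~\ref{lem:total} and by \eqref{eq:facts}, the work in iterations $1,\dots,N-1$ is at most
$$\sum_{t=1}^{N-1}\frac{2n\Delta_t}{\tau_t}=\frac{16nN}E\sum_{t=1}^{N-1}A_t\Delta_t\le112\,nN.$$

The warm-up and iteration $0$ consist of $J+1$ calls with center $0$ and thresholds $2^J\tau_0,\dots,2\tau_0,\tau_0$. Before the first call all anchors are $0$. Since $\Phi_0^*\le f(0)$ and $\n{\nabla f(0)}\le LR$, at that time
$$\Phi_0^*-\Phi_0(\ell)\le\frac\eta2L^2R^2=\frac{m^2N}4\tau_0\le2^J\tau_0.$$
Each later call with threshold $\tau$ follows a call with threshold $2\tau$. By Lemma~\ref{lem:exit}, it starts with $\Phi_0^*-\Phi_0(\ell)\le6\tau$. So each of the $J+1$ calls raises $\Phi_0(\ell)$ by at most six times its threshold, and has work at most $12n$ by Lemma~\ref{lem:pass}. \qedb

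\section{Missing Proof for Theorem~\ref{thm:detail} in Section~\ref{sec:detail}}\label{app:detail}

\paragraph{Part (a).} Theorem~\ref{thm:main} gives $F^N\le\epsilon$. Since $J=O(N+\log m)$, it also gives $W+n(N+J)=O(U)$. A machine in $S$ has $q_i\ge1$, so there are at most $n+W=O(U)$ uploads.

There are $N+J$ calls, and hence $N+J$ returning passes. In every other pass, the choice of $S$ implies
\begin{equation}\label{eq:top}
\sum_{i\in S}q_i\ge\frac bn\sum_{i=1}^nq_i\ge b.
\end{equation}
The number of rounds is therefore at most $1+N+J+2W/b=O(mU/n)$, as claimed. By \eqref{eq:top}, the reports take at most $mW+n(N+J)=O(mU)$ bits.

Consider an upload in \settle$(y,\tau)$. We have $\delta_i\le2q_i\tau$, $\tau\le2^J\tau_0\le mLR^2$ and $\sigma=LR/(2m^{3/2}N^2)$. Then \eqref{eq:breg} gives
$$\frac{\n{\nabla f_i(z)-h_i}}\sigma\le1+\frac{\sqrt{2L\delta_i}}\sigma\le1+4m^2N^2\sqrt{q_i}.$$
As $m\le K$ and $N\le5\sqrt K$, this upload has $O(d(q_i+\log K))$ bits. The sum over all such uploads is $O(dW\log K)$. The initial uploads take $O(nd\log(2+G/\sigma))=O(nd\log K+B_0)$ bits.

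\paragraph{Part (b).} If $m\le K/\log_2^2K$, then $\log(2m)=O(\sqrt{K/m})$. In that case part (a) gives at most $C_1\sqrt{mK}$ rounds for an absolute constant $C_1$, and $U=O(n\sqrt{K/m})$. Choose
$$m_0=\min\Big\{n,\ \frac{T^2}{C_1^2K},\ \frac K{\log_2^2K}\Big\}\ge1,\qquad b=\lceil n/m_0\rceil.$$
Then $m_0/2\le m\le m_0\le d$. There are at most $T$ rounds, and $U=O(\sqrt{nK}+nK/T+n\log K)$. Each machine makes at most one evaluation per round. \qedb

\section{Missing Proof for Theorem~\ref{thm:lower} in Section~\ref{sec:lower}}\label{app:lower}

Put $k=4\lfloor d/8\rfloor$ and $\beta=k/24$. If $C_0$ is large enough, then $\beta\ge d/72$ and $k\ge36T$. Let $\cX_0,\cX_1\subset\R^d$ be orthogonal coordinate subspaces of dimension $k$, each identified with $\R^k$. Rescaling arguments and function values preserves $K$, $G/(LR)$ and all costs. We may therefore give $L$ and $R$ any convenient values.

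We use the following counting fact. Binary strings $\mathsf w$ satisfy $\sum_{\mathsf w}2^{-2|\mathsf w|-1}=1$. Hence, whenever the elements of a nonempty finite set are labeled by strings,
\begin{equation}\label{eq:kraft}
\text{some label $\mathsf w$ is carried by at least a fraction $2^{-2|\mathsf w|-1}$ of the elements.}
\end{equation}

\subsection{Three lemmas}

The first lemma plants a common direction in several large sets of sign vectors.

\begin{lemma}\label{lem:plant}
Let $0<\zeta\le1$, and let $V\subset\R^k$ be a subspace with $k>144(\dim V+3n)/\zeta^2$. Consider at most $n$ sets $S_i\subseteq\{\pm1\}^k$, each of size at least $2^{5k/6}$. There is a unit vector $z\perp V$ such that, for every $i$,
\begin{enumerate}
\item[(i)] some $s\in S_i$ satisfies $\big|\frac4{\sqrt k}\inner sz-1\big|\le\zeta$;
\item[(ii)] at least half of the $s\in S_i$ satisfy $\big|\frac4{\sqrt k}\inner sz\big|\le\zeta$.
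\end{enumerate}
\end{lemma}

It yields the additive term of the lower bound. Bounds of this order are known in related models~\citep{tl,ka}.

\begin{lemma}\label{lem:nd}
Under the hypotheses of Theorem~\ref{thm:lower}, $B\ge n\beta/2$.
\end{lemma}

We next describe the main family of instances. Split $[n]$ into teams $I_0,I_1$, each of size at least $n/3$. Write $e(t)=t\bmod2$. An instance with $P$ links is given by
\begin{itemize}
\item an orthonormal set $Z=Z_1\cup\dots\cup Z_P$, where the sets $Z_t\subset\cX_{e(t)}$ are disjoint;
\item a distinguished vector $u_t\in Z_t$ for each $t\in[P]$;
\item vectors $a_{i,t}\in\cX_{e(t)}$ for $t\in[P]$ and $i\in I_{e(t)}$.
\end{itemize}
Let $\xi_0(x)=1$ and $\xi_t(x)=\inner{u_t}x$ for $t\ge1$. Let $\Pi_e$ be the orthogonal projector onto $\cX_e\cap Z^\perp$. Given $\mu>0$, machine $i\in I_e$ holds
\begin{equation}\label{eq:hard}
f_i(x)=\frac12\sum_{t\in[P]:\,e(t)=e}\big(\xi_{t-1}(x)-\inner{a_{i,t}}x\big)^2+\frac12\ns{\Pi_{1-e}x}+\frac\mu2\ns x.
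\end{equation}

To run the protocol on arbitrary functions, we extend its maps arbitrarily and truncate it. A machine makes no evaluations beyond its first $Q$. The protocol stops after round $T$, or at the end of the first round in which the total number of bits exceeds $B$, if it has not stopped earlier. Nothing changes on instances satisfying Assumption~\ref{asp}. Set
\begin{equation}\label{eq:PM}
\bar P:=2+\min\Big\{T,\frac{6B}{n\beta}\Big\},\qquad\bar M:=2+\min\Big\{T,\frac B\beta\Big\}.
\end{equation}

\begin{lemma}\label{lem:adv}
Under the hypotheses of Theorem~\ref{thm:lower}, let $\mu>0$ and $1/K\le\zeta\le1$. There is an instance \eqref{eq:hard} with $P\le\bar P$ and $|Z|\le\bar M$ that has the following properties.
\begin{enumerate}
\item[(a)] For each $i$, the vectors $a_{i,t}$ are pairwise orthogonal and have norm at most $4$.
\item[(b)] Each $a_{i,t}$ has a partner $z_{i,t}\in Z_t$ such that $|\inner{a_{i,t}-z_{i,t}}z|\le\zeta$ for all $z\in Z$.
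\item[(c)] For each $t$, at least half of the machines $i\in I_{e(t)}$ have $z_{i,t}=u_t$.
\item[(d)] The output $\hx$ of the truncated protocol satisfies $\inner{u_P}{\hx}=0$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

We claim that
\begin{equation}\label{eq:claim}
\bar P\bar M\ge10^{-5}K.
\end{equation}
Suppose not. Normalize $L=19$ and $R^2=2\bar M$, and take the instance of Lemma~\ref{lem:adv} with
$$\zeta=\frac1{48\bar P\bar M}\ge\frac1K,\qquad\mu=\bar P\bar M\zeta^2=\frac1{2304\,\bar P\bar M}.$$

\paragraph{The instance satisfies Assumption~\ref{asp}.} Put $u_0=0$. For fixed $i$, the vectors $u_{t-1}-a_{i,t}$ are pairwise orthogonal and have squared norm at most $17$. This follows from (a), since the $u_{t-1}$ lie in one of the two subspaces and the $a_{i,t}$ in the other. So $f_i$ is convex with smoothness constant at most $17+1+\mu\le L$. Also $\n{\nabla f_i(0)}\le4\le LR$.

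Let $\psi=\sum_{z\in Z}z$. Then $\xi_t(\psi)=1$ for all $t$, and $\Pi_0\psi=\Pi_1\psi=0$. By (b), $|1-\inner{a_{i,t}}\psi|\le\bar M\zeta$. Hence
\begin{equation}\label{eq:opt}
\frac\mu2\ns{x^*}\le f(x^*)\le f(\psi)\le\frac12\bar P\bar M^2\zeta^2+\frac\mu2\bar M=\mu\bar M=\frac1{2304\,\bar P}.
\end{equation}
In particular $\ns{x^*}\le R^2$. Thus the truncation has no effect, and $\hx$ must be an $\epsilon$-solution.

\paragraph{The output has a large error.} Write $\xi_t=\xi_t(\hx)$ and $r_{i,t}=\xi_{t-1}-\inner{a_{i,t}}{\hx}$. Since $a_{i,t}\in\cX_{e(t)}$,
$$\inner{a_{i,t}}{\hx}=\inner{a_{i,t}}{\Pi_{e(t)}\hx}+\sum_{z\in Z}\inner{a_{i,t}}z\inner z{\hx}.$$
If $z_{i,t}=u_t$, then by (b) the last sum differs from $\xi_t$ by at most $\zeta\sqrt{\bar M}\n{\hx}$. For such pairs $(i,t)$,
$$(\xi_{t-1}-\xi_t)^2\le3\Big(r_{i,t}^2+\inner{a_{i,t}}{\Pi_{e(t)}\hx}^2+\zeta^2\bar M\ns{\hx}\Big).$$
Sum over these pairs and divide by $n$. By (c), each $t$ occurs in at least $n/6$ pairs. By (d), $\xi_P=0$, so $\sum_t(\xi_{t-1}-\xi_t)^2\ge1/P$. Using (a), $|I_e|\le2|I_{1-e}|$ and the definition of $\mu$, we obtain
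$$\frac1{6\bar P}\le3\Big(\frac1n\sum_{i,t}r_{i,t}^2+32\sum_{e=0}^1\frac{|I_{1-e}|}n\ns{\Pi_e\hx}+\mu\ns{\hx}\Big)\le192f(\hx).$$
Together with \eqref{eq:opt}, this gives $f(\hx)-f(x^*)\ge1/(2304\bar P)$. But
$$\epsilon=\frac{LR^2}K=\frac{38\bar M}K<\frac{38}{10^5\bar P}<\frac1{2304\,\bar P},$$
a contradiction. This proves \eqref{eq:claim}.

\paragraph{Conclusion.} Lemma~\ref{lem:nd}, $n\ge2$ and $T\ge1$ imply
$$\bar P\le\min\Big\{3T,\frac{10B}{n\beta}\Big\},\qquad\bar M\le\min\Big\{3T,\frac{3B}\beta\Big\}.$$
By \eqref{eq:claim}, each of $9T^2$, $30TB/(n\beta)$ and $30B^2/(n\beta^2)$ is at least $10^{-5}K$. These three bounds, Lemma~\ref{lem:nd} and $\beta\ge d/72$ prove the theorem. \qedb

\section{Missing Proofs for the Seven Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:pass}}

Let $\ell^+$ be the model after the pass, with gradient $g+u$, and put $\bar\delta=\frac1n\sum_{i\in S}\delta_i$. Then $\ell^+(z)-\ell(z)=\bar\delta$. Since $y-z=\eta h$, formula \eqref{eq:Phi} gives
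$$\Phi_y(\ell^+)-\Phi_y(\ell)=\bar\delta+\eta\inner u{h-g}-\frac\eta2\ns u.$$
By \eqref{eq:breg}, $\n u\le\frac1n\sum_{i\in S}\sqrt{2L\delta_i}$. The Cauchy--Schwarz inequality and $|S|\le b$ yield
$$\frac\eta2\ns u\le\frac{\eta Lb}n\bar\delta=\frac{\bar\delta}4.$$
For $i\in S$ we have $\delta_i\ge\tau\ge32L\eta^2\sigma^2$ by \eqref{eq:facts}, so $\eta\sigma\sqrt{2L\delta_i}\le\delta_i/4$. Hence $\eta|\inner u{h-g}|\le\bar\delta/4$. The increase is thus at least $\bar\delta/2\ge\frac\tau{2n}\sum_{i\in S}q_i$.

A pass that does not return has $S\ne\emptyset$, so it gains at least $\tau/(2n)$. As $\Phi_y(\ell)\le\Phi_y^*$, the call terminates. \qedb

\subsection{Proof of Lemma~\ref{lem:exit}}

In the returning pass, $f(z)-\ell(z)=\frac1n\sum_i\delta_i\le\frac\tau n\sum_i(q_i+1)\le2\tau$. Therefore
$$\Phi_y^*\le\ell(z)+2\tau+\frac1{2\eta}\ns{z-y}=\Phi_y(\ell)+\frac\eta2\ns{h-g}+2\tau\le\Phi_y(\ell)+3\tau,$$
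where the last step uses \eqref{eq:facts}. \qedb

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $\rho=\max_{1\le t\le N}\n{x^t-x^*}$. The last proposal of iteration $t$ is $w^{t+1}$. Since $\ell^t$ is affine, Lemma~\ref{lem:exit} gives
$$f(w^{t+1})\le(1-\theta_t)\ell^t(w^t)+\theta_t\ell^t(x^*)+\theta_t\inner{g^t}{x^{t+1}-x^*}+2\tau_t.$$
The update of $x^t$ implies
$$\theta_t\inner{h^t}{x^{t+1}-x^*}=\frac{\theta_t^2}\eta(D^t-D^{t+1})-\frac\eta2\ns{h^t}.$$
Use $\ell^t\le f$ and $\n{g^t-h^t}\le\sigma$, and multiply by $A_t$:
$$A_tF^{t+1}+\frac{D^{t+1}}\eta+\frac\eta2A_t\ns{h^t}\le A_t(1-\theta_t)F^t+\frac{D^t}\eta+2A_t\tau_t+\frac{\sigma\rho}{\theta_t}.$$
The coefficient $A_t(1-\theta_t)=t(t+2)/4$ vanishes for $t=0$ and is at most $A_{t-1}$ for $t\ge1$. Also $\sum_{t<N}1/\theta_t\le N^2$. Summing and using \eqref{eq:param} and \eqref{eq:facts}, we see that the left side in the lemma is at most
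$$\frac E2+\frac E4+\frac{R\rho}{8\eta}$$
for every $t<N$. In particular $\rho^2\le\frac32R^2+\frac14R\rho$, so $\rho\le2R$. The displayed bound is then at most $E$. \qedb

\subsection{Proof of Lemma~\ref{lem:total}}

Assume $N\ge2$, since otherwise the sum is empty, and let $t\ge1$. Taking $x=w^{t+1}$ in \eqref{eq:Phi} gives
$$\Phi_{y^t}(\ell^t)\le f(w^{t+1})+\frac\eta2\ns{h^t}.$$
The interpolation steps imply $y^t=(1+\gamma_t)w^t-\gamma_tw^{t-1}$ with $\gamma_t=\frac{t-1}{t+2}\in[0,1)$. By Lemma~\ref{lem:exit} and $\ell^{t-1}\le f$,
$$\Phi_{y^t}(\ell^{t-1})\ge(1+\gamma_t)\big(f(w^t)-2\tau_{t-1}\big)-\gamma_tf(w^{t-1})-\frac\eta2\ns{g^{t-1}}.$$
Subtracting, and using $\ns{g^{t-1}}\le2\ns{h^{t-1}}+2\sigma^2$, we get
\begin{equation}\label{eq:Delta}
\Delta_t\le\big[F^{t+1}-(1+\gamma_t)F^t+\gamma_tF^{t-1}\big]+\frac\eta2\ns{h^t}+\eta\ns{h^{t-1}}+\eta\sigma^2+4\tau_{t-1}.
\end{equation}
Multiplied by $4A_t$, the bracket equals
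$$(t+2)^2F^{t+1}-(2t+1)(t+2)F^t+(t-1)(t+2)F^{t-1}.$$
In the sum over $1\le t<N$, the coefficient of $F^0$ is zero. For $1\le j<N$, the coefficient of $F^j$ is at most
$$(j+1)^2-(2j+1)(j+2)+j(j+3)=-1.$$
So the brackets, weighted by $A_t$, sum to at most $A_{N-1}F^N$.

By Lemma~\ref{lem:energy}, the first two terms on the right of \eqref{eq:Delta} together contribute at most $E$ to $\sum_tA_t\Delta_t$. Since $A_t\le\frac94A_{t-1}$, the third contributes at most $\frac92E$ and the fifth at most $\frac98E$. The fourth contributes at most $N^3\eta\sigma^2\le E/64$. The total is less than $7E$. \qedb

\subsection{Proof of Lemma~\ref{lem:plant}}

We first prove a claim by the induction behind the Sauer--Shelah lemma~\citep{sauer}; compare also order shattering~\citep{ars}. Write $\binom j{<r}=\sum_{i<r}\binom ji$.

\emph{Claim. Let $j,r\ge0$ be integers and let $S\subseteq\{\pm1\}^j$ have $|S|>\binom j{<r}$. Then there is a map $s:\{\pm1\}^j\to S$ such that $\E(\inner{s(\chi)}\chi-r)^2\le j$ for uniform $\chi\in\{\pm1\}^j$.}

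If $j=0$, the hypothesis forces $r=0$, and the claim holds. For $j\ge1$, split $S$ into two parts according to the first coordinate. Suppose one part has more than $\binom{j-1}{<r}$ elements, which is always so when $r=0$. Fix $s_1$ to the sign of that part, and apply induction to the other coordinates. The first coordinate adds an independent sign, which increases the second moment by $1$.

Otherwise, by Pascal's identity, both parts have more than $\binom{j-1}{<r-1}$ elements. Set $s_1=\chi_1$, which contributes exactly $1$ to the inner product, and apply induction with $r-1$ to the corresponding part. This proves the claim.

The binary entropy of $1/4$ is less than $5/6$, so $\binom k{<k/4}<2^{5k/6}$. The claim with $r=k/4$ thus gives a map $s^{(i)}$ into each $S_i$. Put $\gamma=\zeta/12$, and let $\chi_V$ be the projection of a uniform $\chi\in\{\pm1\}^k$ onto $V$. We have $\E\ns{\chi_V}=\dim V$, and $\E\inner s\chi^2=k$ for each fixed sign vector $s$. By Markov's inequality:
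\begin{itemize}
\item $\n{\chi_V}\le\gamma\sqrt k$, except with probability at most $\dim V/(\gamma^2k)$;
\item for each $i$, $|\inner{s^{(i)}(\chi)}\chi-k/4|\le\gamma k$, except with probability at most $1/(\gamma^2k)$;
\item for each $i$, at least half of the $s\in S_i$ have $|\inner s\chi|\le\gamma k$, except with probability at most $2/(\gamma^2k)$.
\end{itemize}
These probabilities sum to less than $1$, so some $\chi$ has all the properties. Let $z$ be the unit vector in the direction of $\chi-\chi_V$. Then $\n{z-\chi/\sqrt k}\le2\gamma$. Hence $\frac4{\sqrt k}\inner sz$ is within $8\gamma$ of $\frac4k\inner s\chi$ for every sign vector $s$. Both (i) and (ii) follow, with error at most $12\gamma=\zeta$. \qedb

\subsection{Proof of Lemma~\ref{lem:nd}}

Normalize $L=R=1$ and consider $f_i(x)=\frac12\ns{x-s_i/\sqrt k}$, with $s_i\in\{\pm1\}^k\subset\cX_0$. These instances satisfy Assumption~\ref{asp}. Start with $S_i=\{\pm1\}^k$. In each round, given the earlier messages, the message of machine $i$ is a function of $s_i$. Choose its message by \eqref{eq:kraft} and restrict $S_i$ accordingly. At the end, all instances in $S_1\times\dots\times S_n$ produce the same messages and the same output $\hx$.

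Suppose $B<n\beta/2$. Then at least half of the machines sent at most $\beta$ bits each, and these machines have $|S_i|\ge2^{k-2\beta-T}\ge2^{5k/6}$. Fix $s_i\in S_i$ arbitrarily for the other machines. Apply Lemma~\ref{lem:plant} with $\zeta=1/5$ to obtain $z\in\cX_0$ orthogonal to $\hx$ and to the fixed vectors. Choose the remaining $s_i$ by (i).

Then $x^*=\frac1{n\sqrt k}\sum_is_i$ satisfies $\inner{x^*-\hx}z\ge1/10$. Hence $f(\hx)-f(x^*)\ge1/200>\epsilon$, a contradiction. \qedb

\subsection{Proof of Lemma~\ref{lem:adv}}

We construct the instance while running the protocol. The rounds are divided into phases, and phase $t$ creates $Z_t$, $u_t$ and the vectors $a_{i,t}$.

\paragraph{State of the construction.} Each machine is either \emph{open} or \emph{closed}. All machines are closed between phases. We keep a list $\cL$ containing the vectors of $Z$ created so far, the vectors $a_{i,t}$ fixed so far, and all past query points of the machines that are currently closed.

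At the start of phase $t$, let $e=e(t)$, and let $\Gamma_t$ be the orthogonal projector onto $\cX_e\cap\cL^\perp$. Open every machine $i\in I_e$, and give it the candidate set $S_i=\{\pm1\}^k\subset\cX_e$. A candidate $s$ stands for the choice
$$a_{i,t}=\frac4{\sqrt k}\Gamma_ts.$$
To close a machine, we select one of its remaining candidates. We then add the resulting vector $a_{i,t}$ and the resulting query points to $\cL$.

The \emph{current function} of a machine is given by \eqref{eq:hard}, using links $1,\dots,t$ and the part of $Z$ created so far. For an open machine it depends on the candidate. Note that the function of a machine in $I_e$ does not depend on $Z\cap\cX_e$. So, for each candidate, it stays the same throughout the phase.

\paragraph{One round of phase $t$.}
\begin{enumerate}
\item Run every closed machine with its current function. This determines its queries, which are added to $\cL$, and its message.
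\item For an open machine $i$, each candidate determines its queries and its message. Call a candidate \emph{long} if it makes the number of bits sent by $i$ in this phase, including this round, exceed $\beta$. If at least half of $S_i$ is long, call $i$ \emph{loud} and keep only the long candidates. Otherwise, apply \eqref{eq:kraft} to the candidates that are not long, and keep those that produce the selected message.
\item If no machine is loud, the round ends. Otherwise, apply Lemma~\ref{lem:plant} to the candidate sets of all open machines, obtaining a unit vector $z\in\cX_e\cap\cL^\perp$. Add $z$ to $Z_t$ and to $\cL$. There are two cases.
\begin{itemize}
\item Fewer than $|I_e|/2$ machines have been loud in this phase, including this round. Close each loud machine with a candidate from (i), and set $z_{i,t}=z$. For every other open machine, keep only the candidates satisfying (ii).
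\item At least $|I_e|/2$ machines have been loud. Close \emph{all} open machines with candidates from (i), and set $z_{i,t}=z$ for them. Put $u_t=z$ and end the phase.
\end{itemize}
\end{enumerate}
After these steps all messages of the round are determined, because the remaining candidates of an open machine all produce the same messages.

When the protocol stops, its output $\hx$ is therefore determined. If a phase has just ended, start a new one. Let $P$ be the index of the current phase. Add $\hx$ to $\cL$ and apply Lemma~\ref{lem:plant} once more. Add the resulting vector to $Z_P$, and finish the phase as in the second case.

\paragraph{Lemma~\ref{lem:plant} always applies.} In a round in which an open machine is not loud and sends $\mathsf w$, Steps 2 and 3 reduce $\log_2|S_i|$ by at most $2|\mathsf w|+3$. These messages have total length at most $\beta$ within the phase. In a round in which the machine is loud, Step 2 reduces $\log_2|S_i|$ by at most $1$. Hence $\log_2|S_i|\ge k-2\beta-3T\ge5k/6$ at every application.

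We take $V$ to be the span of the projections of $\cL$ onto $\cX_e$. There are at most $T+1$ phases and at most $T+1$ vectors in $Z$. Thus $\dim V\le nQ+(n+1)(T+1)+1$. Since $\zeta\ge1/K$, the dimension condition holds when $C_0$ is large enough.

\paragraph{The run is consistent with the final instance.} A current function changes in only two ways. We check that neither changes its value or gradient at an earlier query point.

First, adding $z\in\cX_e$ to $Z$ subtracts $\frac12\inner zx^2$ from the functions of team $I_{1-e}$. These machines are closed, so $z$ is orthogonal to all their queries so far, including those of the present round.

Second, starting phase $t\ge2$ adds $\frac12\inner{u_{t-1}-a_{i,t}}x^2$ to the function of each $i\in I_{e(t)}$. For every candidate, $a_{i,t}$ is orthogonal to all earlier queries, by the definition of $\Gamma_t$. The vector $u_{t-1}$ was created after Step 1 of the last round of phase $t-1$, and machine $i$ was closed throughout that phase. So $u_{t-1}$ is also orthogonal to all earlier queries of machine $i$.

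Thus the constructed run is the run of the truncated protocol on the final instance.

\paragraph{Properties (a)--(d).} Each new vector of $Z$ is orthogonal to $\cL$, so $Z$ is orthonormal. Property (a) follows from the definition of $\Gamma_t$, and (d) from the last step of the construction.

For (b), a vector $z\in Z$ created before phase $t$, or after $a_{i,t}$ was fixed, is orthogonal to both $a_{i,t}$ and $z_{i,t}$. Any other $z$ was created in phase $t$ while machine $i$ was open. Such a vector lies in the range of $\Gamma_t$, so $\inner{a_{i,t}}z=\frac4{\sqrt k}\inner sz$ for the selected candidate $s$. Now apply (i) if $z=z_{i,t}$, and (ii) otherwise.

For (c), fewer than half of the team is closed before $u_t$ is created. All the other members receive $u_t$ as their partner.

\paragraph{Counting.} A machine is loud at most once per phase, and by the end of that round it has sent more than $\beta$ bits in the phase. All rounds except the last carry at most $B$ bits together. So at most $\min\{T,1+B/\beta\}$ rounds contain a loud machine. Each such round adds one vector to $Z$, and the final step adds one more. Hence $|Z|\le\bar M$.

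A phase that ends in Step 3 contains at least $n/6$ loud machines. There are therefore at most $\min\{T,1+6B/(n\beta)\}$ such phases. Adding the final phase gives $P\le\bar P$. \qedb

\end{document}
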